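# A DISCONTINUOUS SWITCH OF STRATEGY ABOVE A CRITICAL CHURN RATE IN THE ACQUISITION AND RETENTION OVER TIME PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist divides its spending over time between acquiring and retaining customers. Ditkowski's simulations of the total cost model show a rapid passage, as costs fall, from policies that never reach full retention to policies that keep full retention (a 'blitz') most of the time. For smooth, uniformly convex costs and long horizons, we prove that this passage is a true discontinuity whenever the ratio $\rho$ of the churn rate to the discount rate exceeds a number $\rho^*$. Every optimal policy then has either no blitz or a blitz that misses only a bounded part of the horizon, and at some cost level both kinds are optimal. The number $\rho^*$ is the best constant in a nonlinear Hardy inequality. It depends only on the retention cost, and equals $1/4$ when that cost is quadratic. The same theorem holds when customers are counted by cohorts. For the total cost model we also prove that the switching level is unique, that optimal retention has at most one peak, and that $\rho^*$ cannot be lowered if the theorem is to cover every acquisition speed.

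**Mathematics Subject Classification.** 49K15, 49K40, 49N90, 34B15, 26D10, 90B60.

## 1. INTRODUCTION

A firm that treats its customers as assets must decide how much to spend on winning them, how much on keeping them, and when. Its costs are seldom known accurately. It therefore matters whether a small error in the costs calls for a small correction of the plan, or for a different plan altogether.

The balance between the two budgets was posed as a static problem by Blattberg and Deighton [4] and studied empirically by Reinartz, Thomas and Kumar [16]. Dynamic programming models were developed in [2,12,15]. Ditkowski [6] studied the continuous-time problem of a monopolist entering a new market. He derived its Euler–Lagrange system, proved that the acquisition effort in his total cost model decreases in time, and gave an expansion for large costs. His simulations suggested that there are effectively only two strategies, with a very fast transition between them. They left open whether the true optimizers behave in this way, whether the transition is steep or discontinuous, and what causes it. We answer these questions for costs that do not depend on the number of customers.

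### 1.1. Customer equity with total costs

Time is measured in units of the inverse discount rate. A *policy* is a measurable pair consisting of a retention rate $0\le r(t)\le1$ and an acquisition effort $g(t)\ge0$. It determines a survival factor $x$ and the acquired fraction $a$ of the market by

$$x'=-\rho(1-r)x,\qquad a'=\gamma g(1-a),\qquad x(0)=1,\quad a(0)=0. \tag{1.1}$$

Here $\rho>0$ is the churn rate without retention spending, divided by the discount rate, and $\gamma>0$ is the acquisition speed. If $n(t)$ is the number of active customers, the firm maximizes

$$E(r,g)=\int_0^T\big[n-\theta C(r)-\theta K(g)\big]e^{-t}\,dt,\qquad 0<T\le\infty. \tag{1.2}$$

The parameter $\theta>0$ is the *cost level*. As in [6], the times at which $r=1$ form the *blitz*. Optimal always means globally optimal.

In the *total cost model* of [6], $n=ax$. In the *cohort model*, a customer can leave only after being acquired, so that $n(t)=\int_0^ta'(s)x(t)x(s)^{-1}ds$. This is the accounting of Gupta, Lehmann and Stuart [8], with a variable retention rate. Both models have the form

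$$m'=-\big(\gamma g+\sigma\rho(1-r)\big)m,\qquad n'=\gamma gm-\rho(1-r)n,\qquad m(0)=1,\quad n(0)=0. \tag{1.3}$$

The first has $\sigma=1$ and $m=(1-a)x$. The second has $\sigma=0$ and $m=1-a$.

Throughout, $C$ and $K$ are twice continuously differentiable on $[0,1]$ and $[0,\infty)$ respectively, and

$$C(0)=C'(0)=K(0)=K'(0)=0,\qquad \min C''>0,\qquad \inf K''>0,\qquad C'(1)=1. \tag{1.4}$$

The last condition only fixes the unit of $\theta$. *Quadratic costs* means $C=r^2/2$ and $K=g^2/2$. Other coefficients can be absorbed into $\theta$ and $\gamma$.

### 1.2. Thresholds in optimal control

Thresholds between optimal long-run behaviors go back to Sethi [17], Skiba [18], and Dechert and Nishimura [5]. For one state variable and an infinite horizon they are understood through the phase plane. Typically an unstable focus leads to a jump of the policy, while an unstable node is compatible with a continuous policy; see [1,7,10,20]. With two state variables, such thresholds have mostly been located numerically [3,11].

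The one-state theory applies to a firm that has already exhausted its market, and there the focus condition suggests the value $1/4$. It does not settle the present problem. On a finite horizon that firm's optimal policy never jumps (Remark 3.3), and with acquisition a jump can occur below $1/4$ (Theorem 3.8).

### 1.3. The results

In Section 2.2 we define a number $\rho^*>0$ that depends only on $C$. The main result is Theorem 2.6.

> Let $\rho>\rho^*$. In either model, and for any $K$ and $\gamma$, there are $\varepsilon,L>0$ with the following property. For all sufficiently long horizons and all cost levels, every optimal policy satisfies either $r\le1-\varepsilon$ throughout, or $r=1$ on $[L,T-L]$. For each such horizon there is a cost level at which both kinds are optimal.

For a quadratic retention cost and a discount rate of 12% per year, the hypothesis is that unmanaged churn exceeds 3% per year.

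For the total cost model we prove more. The switching level is unique (Corollary 3.2), and retention has at most one peak (Proposition 3.4). If $\rho<\rho^*$ and acquisition is fast, the infinite-horizon transition is continuous, so the constant $\rho^*$ is sharp (Theorem 3.6). For quadratic costs the results are as follows.

| Parameters | Horizon | Transition |
|---|---|---|
| $\rho>1/4$, any $\gamma$ | long or infinite | jump |
| $\rho$ equal to or slightly below $1/4$, small $\gamma$ | infinite | jump |
| $\rho<1/4$, $\gamma$ large depending on $\rho$ | infinite | continuous |
| $\rho<1/8$, any $\gamma$ | any | continuous |
| $\rho=\gamma=1$, as simulated in [6] | $T=50$ | jump |

Three known ideas are used. The first is the relation between the value and the Hamiltonian of a discounted problem [14]. The second is the lattice argument of Topkis [19]. The third is the variational test for linear versus nonlinear selection of front speeds of Lucia, Muratov and Novaga [13], of which our definition of $\rho^*$ is an analog.

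Section 2 proves the main theorem for both models. Section 3 treats the total cost model, and Section 4 contains the conclusions.

## 2. THE SWITCH OF STRATEGY

In this section $\sigma$ is either 0 or 1. We write $w=1-r$ and $f=\gamma gm$, and we extend policies by zero beyond $T$. The tail of an optimal policy is optimal from the state it has reached. For this reason Propositions 2.1 and 2.4 allow any initial state $m(0),n(0)\ge0$.

### 2.1. Optimality conditions

Under a given policy, the values of a customer and of a prospective customer are

$$\lambda(t)=\int_t^T\frac{x(s)}{x(t)}e^{t-s}ds,\qquad \nu(t)=\int_t^T\gamma g(s)\lambda(s)\,e^{-\int_t^s(1+\gamma g+\sigma\rho w)}ds .$$

They satisfy $0\le\lambda\le1$, $0\le\nu<1$ and

$$\lambda'=(1+\rho w)\lambda-1,\qquad \nu'=(1+\gamma g+\sigma\rho w)\nu-\gamma g\lambda .$$

Put

$$z=\frac\rho\theta\,n,\qquad Z=\frac\rho\theta\,(m+n),\qquad Q=\frac\rho\theta\,(\lambda n+\sigma\nu m).$$

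Then $m$ and $Z$ are nonincreasing, and

$$Q\le Z,\qquad Q'=Q-z+(1-\sigma)\frac\rho\theta\lambda f. \tag{2.1}$$

**Proposition 2.1.** *(i) Optimal policies exist. After a change on a null set, each is Lipschitz continuous and satisfies*

$$C'(r)=\min\{1,Q\},\qquad \theta K'(g)=\gamma m\max\{\lambda-\nu,0\}. \tag{2.2}$$

*(ii) Consider optimal policies for data such that $T_k\to T\in(0,\infty]$, $\theta_k\to\theta\in(0,\infty)$, and the initial states converge. A subsequence converges locally uniformly, together with $m,n,Q$, to an optimal policy for the limiting data.*

**Proof.** A maximizing sequence is bounded in $L^2(e^{-t}dt)$. Along a weakly convergent subsequence, the states are bounded and converge pointwise. The convex costs are weakly lower semicontinuous, so the limit is optimal.

Let tildes denote a second policy with the same initial state. Differentiating $e^{-t}(\lambda\tilde n+\nu\tilde m)$ and integrating gives

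$$\int_0^T(\tilde n-n)e^{-t}dt=\int_0^T\big[\rho(\tilde r-r)(\lambda\tilde n+\sigma\nu\tilde m)+\gamma(\tilde g-g)\tilde m(\lambda-\nu)\big]e^{-t}dt .$$

Small variations, supported where $g$ is bounded, now give (2.2). By (1.4) and (2.2), $g$ is bounded. Hence $m,n,\lambda,\nu$ are Lipschitz, and so are $r$ and $g$.

In (ii) these bounds are uniform in $k$, so a subsequence converges locally uniformly. Dominated convergence applies to $\lambda$, $\nu$ and $E$, and also to the value of any fixed competitor of finite cost. Thus the limit is optimal. ∎

**Proposition 2.2.** *If $\theta\ge2\rho$, then $Q\le1/2$. There are $\theta_0,L_0>0$ such that, if $\theta\le\theta_0$ and $T\ge L_0+1$, every optimal policy has $r=1$ on $[L_0,T-1]$.*

**Proof.** The first claim follows from $Q\le Z(0)=\rho/\theta$.

Let $c=\int_0^1(1-e^{-\gamma t})e^{-t}dt$. Comparison with $r\equiv g\equiv1$ shows that, for small $\theta$, an optimal policy has $\int ne^{-t}dt\ge c/2$. Since $n\le1$, there is $t_1\le L_0:=\log(4/c)$ with $n(t_1)\ge c/4$. For $t\le T-1$ we have $\lambda\ge e^{-1-\rho}$. Thus, for small $\theta$, (2.2) gives $r=1$, and hence $n'\ge0$, whenever $n\ge c/8$ and $t\le T-1$. It follows that $n\ge c/4$ and $r=1$ on $[t_1,T-1]$. ∎

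### 2.2. The critical churn rate

Call the firm *mature* if $m=0$. Such a firm takes $g=0$. With $T=\infty$ and $z(0)=\zeta$, it maximizes

$$J_\zeta(r)=\frac\rho\theta E=\int_0^\infty[\zeta x-\rho C(r)]e^{-t}dt .$$

Let $\eta=-\log x$ and $D(w)=C(1-w)-C(1)+w$. Since $\int\eta'e^{-t}dt=\int\eta e^{-t}dt$,

$$J_\zeta(1)-J_\zeta(r)=\int_0^\infty\big[\zeta(1-e^{-\eta})-\eta+\rho D(\eta'/\rho)\big]e^{-t}dt. \tag{2.3}$$

For $r\not\equiv1$ this is affine and strictly increasing in $\zeta$. Since $\lambda\ge1/(1+\rho)$, (2.2) forces $r\equiv1$ when $\zeta>1+\rho$. It also excludes $r\equiv1$ when $\zeta<1$. Hence there is a number $z^\#\ge1$ such that

$$r\equiv1\text{ is optimal if and only if }\zeta\ge z^\#,\text{ and it is the only optimizer if }\zeta>z^\#. \tag{2.4}$$

By (2.3), $z^\#=1$ exactly when

$$\int_0^\infty(e^{-\eta}-1+\eta)e^{-t}dt\le\int_0^\infty\rho D(\eta'/\rho)e^{-t}dt\quad\text{whenever }\eta(0)=0,\ 0\le\eta'\le\rho. \tag{2.5}$$

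We define $\rho^*$ as the supremum of those $\rho$ for which (2.5) holds.

**Proposition 2.3.** *If $\rho<\rho^*$, then (2.5) holds. If $\rho>\rho^*$, then $z^\#>1$. Moreover,*

$$\tfrac14\min C''\le\rho^*\le\tfrac14C''(1).$$

*In particular, $\rho^*=1/4$ for $C=r^2/2$.*

**Proof.** Since $D$ is convex and $D(0)=0$, the quantity $\rho D(u/\rho)$ decreases in $\rho$. The class of admissible $\eta$ grows with $\rho$. This proves the first two claims.

Writing $\eta=e^{t/2}h$, with $h(0)=0$, gives

$$\int_0^\infty\eta'^2e^{-t}dt=\int_0^\infty\big(h'^2+\tfrac14h^2\big)dt\ge\tfrac14\int_0^\infty\eta^2e^{-t}dt. \tag{2.6}$$

The lower bound follows, because $e^{-\eta}-1+\eta\le\eta^2/2$ and $D(w)\ge w^2\min C''/2$.

For the upper bound, insert $\eta=s(e^{\min(t,\Lambda)/2}-1)$ in (2.5) and let $s\downarrow0$. The result is $\Lambda+O(1)\le C''(1)\Lambda/(4\rho)$. Now let $\Lambda\to\infty$. ∎

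The number $C''(1)/4$ is where the equilibrium $z=Q=1$ of the mature firm, linearized from the side $Q<1$, changes from a node to a focus. In general $\rho^*$ is a global quantity. Indeed, the choice $\eta=\rho t$ gives $\rho^*\le1/C(1)-1$, however large $C''(1)$ may be.

### 2.3. Analysis of the infinite horizon

The mechanism behind the main theorem is that a firm which still has prospective customers never ends a blitz.

**Proposition 2.4.** *Let $T=\infty$, and let an optimal policy satisfy $r(t_0)=1$. If $m(t_0)>0$, then $r\equiv1$ on $[t_0,\infty)$. If $m(t_0)=0$, then $z(t_0)\ge z^\#$.*

**Proof.** We may take $t_0=0$. For later use we first allow any $T$. Set

$$G=n-\theta\,[C(r)+wQ].$$

By (2.2), the bracket equals $\min_{0\le s\le1}[C(s)+(1-s)Q]$. This is a $C^1$ function of $Q$ with derivative $w$. Hence (1.3) and (2.1) give

$$G-G'=n-\theta C(r)-f+(1-\sigma)\rho w\lambda f .$$

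Since $G(T)=n(T)$ for finite $T$, every optimal policy satisfies

$$\int_0^T[n-\theta C(r)]e^{-t}dt=G(0)-e^{-T}n(T)+\int_0^Tf\,[1-(1-\sigma)\rho w\lambda]e^{-t}dt. \tag{2.7}$$

If $r(0)=1$, then $G(0)=n(0)-\theta C(1)$. Let bars refer to the policy $(1,g)$. Then $\bar n'=\bar f$ and $f=x^\sigma\bar f\le\bar f$. Integrating $\bar ne^{-t}$ by parts and subtracting (2.7) gives

$$E(1,g)-E(r,g)=\int_0^T\big[\bar f-f+(1-\sigma)\rho w\lambda f\big]e^{-t}dt-e^{-T}\big[\bar n(T)-\theta C(1)-n(T)\big]. \tag{2.8}$$

For $T=\infty$ the last term is absent. The integrand is nonnegative, so it must vanish, and $(1,g)$ is also optimal. If $m(0)=0$, then (2.4) gives $z(0)\ge z^\#$.

If $m(0)>0$, apply (2.2) to the optimal policy $(1,g)$. Since $\bar\lambda=1>\bar\nu$, we get $g>0$, and so $f>0$. The vanishing of the integrand now gives $x\equiv1$ when $\sigma=1$, and $w\equiv0$ when $\sigma=0$. ∎

We return to the initial state (1.3), for which $m(t)>0$ at every finite time.

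**Theorem 2.5.** *Let $T=\infty$ and $Z_\infty=\lim_{t\to\infty}Z(t)$. Every optimal policy is of one of two types.*

- *Harvesting: $Z_\infty=0$, $r\to0$ and $\sup r<1$.*
- *Retaining: $Z_\infty\ge z^\#$, both $z$ and $Q$ tend to $Z_\infty$, and $r\to1$.*

*If $\rho>\rho^*$, every retaining policy has $Z_\infty>z^\#$, and $r\equiv1$ from some finite time on.*

**Proof.** The monotone functions $m$ and $m+n$ converge, so $(m,n)\to(m_\infty,n_\infty)$. By Proposition 2.1, any sequence of tails starting at times $t_k\to\infty$ has a subsequence that converges to an optimal policy whose state is constantly $(m_\infty,n_\infty)$. If $m_\infty>0$, that policy has $g\equiv0$. Then $\nu\equiv0$, which contradicts (2.2). So $m_\infty=0$.

If $n_\infty=0$, then $Q\le Z\to0$. Thus $r\to0$, and by Proposition 2.4 the value $r=1$ is never taken. If $n_\infty>0$, every limiting policy has $r\equiv1$. Thus $Q\to Z_\infty$, and $Z_\infty\ge z^\#$ by (2.4).

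Now let $\rho>\rho^*$, so that $z^\#>1$. A retaining policy has $Q>1$ from some time on. Move the time origin there. Then $r\equiv1$ and $Z\equiv Z_\infty$. Suppose that $Z_\infty=z^\#$.

Take optimal policies of the mature firm with $\zeta_k\uparrow z^\#$. By Proposition 2.4 they have $Q(0)<1$. A limit $\tilde r$ of these policies maximizes $J_{z^\#}$ and has $Q(0)\le1<z^\#$. Hence $\tilde r\not\equiv1$. Since $J_{z^\#}(\tilde r)=J_{z^\#}(1)$,

$$\rho\int_0^\infty[C(1)-C(\tilde r)]e^{-t}dt=z^\#\int_0^\infty(1-\tilde x)e^{-t}dt .$$

Let the original firm use $(\tilde r,g)$ instead of $(1,g)$. Then $\tilde m\ge m\tilde x$, so $(\tilde n/\tilde x)'\ge n'$ and $\tilde n\ge n\tilde x$. Therefore

$$\frac\rho\theta\big[E(\tilde r,g)-E(1,g)\big]\ge\int_0^\infty(z^\#-z)(1-\tilde x)e^{-t}dt .$$

This is positive, because $m>0$ gives $z<Z=z^\#$. We have contradicted optimality. ∎

### 2.4. Long horizons

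**Theorem 2.6.** *Let $\sigma\in\{0,1\}$, $\gamma>0$ and $\rho>\rho^*$, and let the costs satisfy (1.4). There are $\varepsilon,L>0$ and $T_0>2L$ such that, for every $T\in[T_0,\infty]$ and every $\theta>0$, each optimal policy satisfies exactly one of the following:*

*(a) $r(t)\le1-\varepsilon$ for all $t$;*

*(b) $r(t)=1$ for $L\le t\le T-L$.*

*For each such $T$ there is a cost level $\theta_T$ at which a policy of type (a) and a policy of type (b) are both optimal.*

**Proof.** Suppose that no such constants exist. Then there are optimal policies with $T_k\ge3k$ that violate both (a) with $\varepsilon=1/k$ and (b) with $L=k$. By Proposition 2.2, $\theta_k\in[\theta_0,2\rho]$ for large $k$. By Proposition 2.1 we may assume that they converge to an optimal policy for the infinite horizon.

Suppose that the limit is harvesting. Choose $\tau$ with $Z(\tau)<1/2$. For large $k$ we have $Q_k\le Z_k(\tau)<1/2$ after time $\tau$. On $[0,\tau]$, $Q_k$ converges uniformly to $Q$, whose maximum is less than 1. So $r_k$ is bounded away from 1, uniformly in $t$ and large $k$. This is a contradiction.

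Suppose that the limit is retaining. By Theorem 2.5 there are $\tau$ and $z_1>z^\#$ such that $Q_k(\tau)>1$ and $z_k(\tau)\ge z_1$ for large $k$. Since (b) fails with $L=k$, there is a first time $t_k>\tau$ with $Q_k(t_k)=1$, and $T_k-t_k\ge k$. On $[\tau,t_k]$ we have $r_k=1$, so $z_k(t_k)\ge z_1$.

A subsequence of the tails starting at $t_k$ converges to an infinite-horizon optimal policy with

$$Q(0)=1,\qquad z(0)\ge z_1>z^\# .$$

This policy has $r\equiv1$, by Proposition 2.4 if $m(0)>0$ and by (2.4) if $m(0)=0$. But then $\lambda\equiv1$ and $Q(0)\ge z(0)>1$. This contradiction proves the alternative.

Fix $T\ge T_0$, where we may assume $T_0\ge L_0+1$. Consider the set of $\theta$ admitting an optimal policy of type (a), and the corresponding set for (b). Both are closed in $(0,\infty)$ by Proposition 2.1, and both are nonempty by Proposition 2.2. They cover the connected set $(0,\infty)$, so they intersect. ∎

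## 3. THE TOTAL COST MODEL

From now on $\sigma=1$. Then $n=ax$ and $Z=\rho x/\theta$, and (2.1)–(2.2) give

$$C'(r)=\min\{1,Q\},\qquad Q(t)=\int_t^Tz(s)e^{t-s}ds,\qquad \theta K'(g(t))=\gamma\int_t^Tm(s)e^{t-s}ds. \tag{3.1}$$

These are the equations of [6]. As observed there, $g$ is positive and decreasing on $[0,T)$, because $m$ decreases. Hence $a$ is strictly concave, so that

$$a'/a\ \text{ and }\ n/t\ \text{ are strictly decreasing},\qquad a'/a\le1/t. \tag{3.2}$$

We describe a policy by the path $X=(\alpha,y)$, where $\alpha=-\log(1-a)$ and $y=\log x$. Then

$$E=\int_0^T\Big[e^y-e^{y-\alpha}-\theta C\big(1+y'/\rho\big)-\theta K\big(\alpha'/\gamma\big)\Big]e^{-t}dt. \tag{3.3}$$

### 3.1. Analysis of the optimal policies

Paths are ordered pointwise in both components. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Proposition 3.1.** *Let $X_i$ be optimal at the level $\theta_i$, for the same horizon. If $\theta_1=\theta_2$, then $X_1\vee X_2$ and $X_1\wedge X_2$ are optimal. If $\theta_1>\theta_2$, then $X_1\le X_2$ and $r_1\le r_2$.*

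**Proof.** Write $E/\theta=R/\theta-S$, where $R=\int(1-e^{-\alpha})e^ye^{-t}dt$. Put $X^+=X_1\vee X_2$ and $X^-=X_1\wedge X_2$. Both paths are admissible, and $S(X^+)+S(X^-)=S(X_1)+S(X_2)$. The integrand of $R$ is a product of nonnegative increasing functions of $\alpha$ and of $y$, so

$$R(X^+)-R(X_2)\ge R(X_1)-R(X^-)\ge0 .$$

Use $X^-$ at the level $\theta_1$ and $X^+$ at the level $\theta_2$. This raises the sum of the two values of $E/\theta$ by at least $(\theta_2^{-1}-\theta_1^{-1})(R(X_1)-R(X^-))$. The first claim follows. If $\theta_1>\theta_2$, we get $R(X_1)=R(X^-)$, and so $X_1=X^-$. Then (3.1) gives $Q_1\le Q_2$. ∎

For $T=\infty$ and any $\rho$, an optimal policy is retaining exactly when $Z\ge1$ at all times. This condition is closed under limits, holds for small $\theta$, and fails for $\theta>\rho$. So there is a largest level $\theta_\infty\le\rho$ at which a retaining policy is optimal. By Proposition 3.1, all optimal policies are retaining below $\theta_\infty$ and harvesting above it.

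**Corollary 3.2.** *For the total cost model, the level $\theta_T$ of Theorem 2.6 is unique. All optimal policies are of type (b) for $\theta<\theta_T$, and of type (a) for $\theta>\theta_T$. Moreover, $\theta_T\to\theta_\infty$ as $T\to\infty$.*

**Proof.** Compare with the two optimal policies at $\theta_T$, using Proposition 3.1. The levels $\theta_T$ lie in $[\theta_0,2\rho]$. By Proposition 2.1, at any limit point both types are optimal for $T=\infty$, so the limit point is $\theta_\infty$. ∎

**Remark 3.3.** On a finite horizon the jump requires both instruments. With $r$ fixed, (3.3) is strictly concave in $\alpha$, so the optimal $g$ is unique. The mature firm also has a unique optimal policy when $T<\infty$. Otherwise the lattice argument gives two optimal policies with $r_1\le r_2$, $Q_1(0)\le Q_2(0)$ and $n_1(T)<n_2(T)$. Then $G_1(0)\ge G_2(0)$, and (2.7) with $f=0$ makes the first policy strictly better. In both reduced problems, uniqueness and compactness make the policy continuous in $\theta$.

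**Proposition 3.4.** *Along any optimal policy, each of $n$ and $Q$ is strictly increasing up to some time and strictly decreasing afterwards. The second phase may be empty. Thus $r$ has at most one peak, and the blitz is empty or a single interval. For a retaining policy, $n$ and $Q$ increase strictly on $[0,\infty)$.*

**Proof.** We first show that, for $0<t_1<t_2<T$,

$$n(t_2)\le n(t_1)\quad\Longrightarrow\quad n(t_2+s)<n(t_1+s)\quad\text{for }0<s<T-t_2. \tag{3.4}$$

Let $W_i(s)=n(t_i)a(t_i+s)/a(t_i)$ for $s<T-t_i$, and $W_i(s)=0$ afterwards. With $g$ held fixed, the path $v_i(s)=y(t_i+s)-y(t_i)$ maximizes

$$\int_0^\infty\big[W_ie^v-\theta C(1+v'/\rho)\big]e^{-s}ds,\qquad v(0)=0,\quad -\rho\le v'\le0 .$$

By (3.2), $W_2\le W_1$, with strict inequality on $(0,T-t_2)$. Replacing $v_1$ by $v_1\vee v_2$ and $v_2$ by $v_1\wedge v_2$ raises the sum of the two values by $\int(W_1-W_2)\max\{e^{v_2}-e^{v_1},0\}e^{-s}ds$. Hence $v_2\le v_1$ on $(0,T-t_2)$, which proves (3.4).

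We have $n'(0)>0$. Let $t_p$ be the end of the maximal initial interval on which $n$ strictly increases. If $t_p<T$, there are pairs $t_1<t_2$ arbitrarily close to $t_p$ with $n(t_2)\le n(t_1)$. So (3.4) gives $n'\le0$ on $(t_p,T)$. It also excludes intervals on which $n$ is constant.

On $[t_p,T)$ we have $Q'=Q-z<0$ by (3.1). On $[0,t_p)$ the function $e^{-t}Q'$ strictly decreases, since its derivative is $-e^{-t}z'$. Also $Q'(0)=Q(0)>0$. So $Q'$ has at most one zero, and changes sign there.

If a retaining policy had $t_p<\infty$, then $z>Z_\infty\ge1$ after $t_p$. This would give $r=1$, and hence $n'>0$, after $t_p$, which is absurd. So $t_p=\infty$, and $Q'=Q-z>0$. ∎

### 3.2. Uniqueness and sharpness estimates

The next three proofs begin in the same way. Suppose that two different policies are optimal at one level. Replacing them by their minimum and maximum, we may assume $X_1\le X_2$. Then $r_1\le r_2$ by (3.1). Put

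$$\xi=\alpha_2-\alpha_1\ge0,\qquad \eta=y_2-y_1,\qquad \phi(s)=E\big(X_2-s(\xi,\eta)\big)\quad(0\le s\le1). \tag{3.5}$$

Then $\eta(0)=0$ and $0\le\eta'\le\rho$. Strict concavity in $\alpha$ gives $\eta\not\equiv0$. The function $\phi$ is maximal at both endpoints.

**Proposition 3.5.** *For quadratic costs, the optimal policy is unique at every level at which no optimal policy has a blitz. This applies to all $\theta>\theta_T$ in Corollary 3.2.*

**Proof.** Since $X_2$ has no blitz, (3.1) gives $\phi'(0)=0$, and so $\phi''(0)\le0$. Let $a_s,x_s$ be the states along the segment in (3.5). Then

$$\phi'''(s)=-\int_0^Tx_s\big[\eta^3-(1-a_s)(\eta-\xi)^3\big]e^{-t}dt\le-\int_0^Ta_sx_s\eta^3e^{-t}dt<0 .$$

Thus $\phi(1)<\phi(0)$, a contradiction. ∎

**Theorem 3.6.** *Let the costs satisfy (1.4), and let $\rho<\rho^*$ and $T=\infty$. For all sufficiently large $\gamma$, exactly one policy is optimal at $\theta_\infty$. As $\theta\to\theta_\infty$, all optimal policies converge to it locally uniformly. The alternative of Theorem 2.6 fails for every choice of $\varepsilon$ and $L$.*

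**Proof.** Let $\delta=(1+\sqrt\gamma)^{-1}+\rho K(\gamma^{-1/2})$, which tends to 0 as $\gamma\to\infty$. For $\theta\le\rho$, the policy $r\equiv1$, $g\equiv\gamma^{-1/2}$ has $E\ge1-\theta C(1)-\delta$. On the other hand, $n=x-m$, so (2.3) and (2.5) show that every policy has

$$E\le1-\theta C(1)-\int_0^\infty\big[(1-\theta/\rho)(1-x)+m\big]e^{-t}dt .$$

Every optimal policy with $\theta\le\rho$ therefore satisfies

$$\int_0^\infty\big[(1-\theta/\rho)(1-x)+m\big]e^{-t}dt\le\delta. \tag{3.6}$$

At $\theta=\rho(1-\sqrt\delta)$ this gives $\int(1-n)e^{-t}dt\le\sqrt\delta$. Then $Q(0)\ge1$, and the policy is retaining. Hence

$$\rho(1-\sqrt\delta)\le\theta_\infty\le\rho .$$

A retaining policy at $\theta_\infty$ has $z=Z-\rho m/\theta_\infty$ with $Z\ge1$. By (3.6), $Q(0)\ge1-\delta/(1-\sqrt\delta)$. Since $Q$ increases, $\inf r\to1$ as $\gamma\to\infty$, uniformly over such policies.

Suppose that two policies are optimal at $\theta_\infty$. We may take one of them to be retaining, and then $X_2$ in (3.5) is retaining. Put $u=\eta'/\rho=r_2-r_1$. We have $\phi'(0)\le0$, and the second and fourth terms of (3.3) are concave. Therefore

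$$0\le\phi(1)-\phi(0)-\phi'(0)\le\int_0^\infty\Big[x_2(e^{-\eta}-1+\eta)-\theta_\infty\int_0^u(u-v)C''(r_2-v)\,dv\Big]e^{-t}dt. \tag{3.7}$$

Now $D(u)=\int_0^u(u-v)C''(1-v)dv$, and $C''$ is positive and uniformly continuous. So the subtracted term is at least $(1-o(1))\rho D(u)$ as $\gamma\to\infty$, uniformly in $t$.

Fix $\rho_1\in(\rho,\rho^*)$ and let

$$\kappa=\sup_{0<u\le1}\frac{\rho_1D(\rho u/\rho_1)}{\rho D(u)} .$$

The ratio is below 1 by strict convexity, and it tends to $\rho/\rho_1$ as $u\to0$. Thus $\kappa<1$. Using $x_2\le1$ and (2.5) for $\rho_1$, we bound the right side of (3.7) by

$$\big(\kappa-1+o(1)\big)\int_0^\infty\rho D(u)e^{-t}dt .$$

This is negative for large $\gamma$, which proves uniqueness.

Convergence follows from Proposition 2.1. The limiting policy is retaining. Hence, as $\theta\downarrow\theta_\infty$, the optimal policies have no blitz and yet $\sup r\to1$. ∎

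**Proposition 3.7.** *For quadratic costs and $\rho<1/8$, the optimal policy is unique for all $\gamma$, $\theta$ and $T\le\infty$. It depends continuously on $\theta$, locally uniformly in $t$.*

**Proof.** We use two standard facts. By Jensen's inequality, $\log(\int F_2/\int F_1)$ is at most the mean of $\log(F_2/F_1)$ with weight $F_2$. By Chebyshev's integral inequality, removing a nonincreasing factor from a weight cannot lower the mean of an increasing function.

In (3.5), put $M=4\sup\eta'e^{-t/4}\in(0,\infty)$. Then $\log(m_2/m_1)=\eta-\xi\le\eta\le M(e^{t/4}-1)$. Apply the two facts first to the formula for $g$ in (3.1), where $m_2$ decreases, and then to $\alpha=\gamma\int_0^tg$, where $g_2$ decreases. This gives

$$\log\frac{g_2}{g_1}\le M\Big(\frac43e^{t/4}-1\Big),\qquad \log\frac{a_2}{a_1}\le\log\frac{\alpha_2}{\alpha_1}\le M\Big(\frac{16}{3t}(e^{t/4}-1)-1\Big).$$

Hence $\log(n_2/n_1)\le M\psi$, where $\psi(t)=e^{t/4}+\frac{16}{3t}(e^{t/4}-1)-2$ is increasing. Since $n_2(s)/s$ decreases, a third application gives

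$$\log\frac{Q_2}{Q_1}\le\frac M{1+t}\int_t^\infty s\psi(s)e^{t-s}ds=\frac M{1+t}\Big[\Big(\frac{4t}3+\frac{80}9\Big)e^{t/4}-2t-\frac{22}3\Big]\le2Me^{t/4}.$$

The last step is the inequality $(\frac{62}9-\frac{2t}3)e^{t/4}\le2t+\frac{22}3$. It holds at $t=0$, and the derivative of its left side is at most $\frac23e^{7/12}<2$.

Finally, $r_2-r_1=\min\{1,Q_2\}-\min\{1,Q_1\}\le\log(Q_2/Q_1)$. Thus $\eta'\le2\rho Me^{t/4}$, so $M\le8\rho M$, a contradiction. Continuity follows from Proposition 2.1. ∎

### 3.3. Asymptotics for slow acquisition

The requirement of large $\gamma$ in Theorem 3.6 cannot be dropped.

**Theorem 3.8.** *Let the costs be quadratic and $T=\infty$. There is $\delta>0$ such that, if $\rho>1/4-\delta$ and $\gamma<\delta$, then a harvesting policy and a policy with a permanent blitz are both optimal at $\theta_\infty$.*

**Proof.** Call an optimal retaining policy *critical* if it has no blitz. As $\theta\downarrow\theta_\infty$, a sequence of harvesting policies converges to an optimal policy with $Q\le1$. If this limit is retaining, it is critical, because its $Q$ increases strictly. By Proposition 2.4, it therefore suffices to exclude critical policies. For $\rho>1/4$, Theorem 2.5 does so. Suppose, then, that critical policies exist along a sequence with $\rho\to1/4$ and $\gamma\to0$.

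*The limiting system.* Put $\mu=\gamma^2/\rho$, $A=\alpha/\sqrt\mu$, $p=A'$ and $B=\sqrt\mu\,(1-a)Z$. By (3.1),

$$p(t)=\int_t^\infty B(s)e^{t-s}ds,\qquad r(t)=\int_t^\infty z(s)e^{t-s}ds, \tag{3.8}$$

and $z=AB(e^\alpha-1)/\alpha$. Since $z$ increases, $z<r<1$, and (3.2) gives $\rho(1-r)\le1/t$. Since $B$ decreases, $AA'\le AB\le1$. Thus $A^2\le2t$, and $\alpha\to0$ locally uniformly. Also

$$\sqrt2\ge A(1)\ge p(1)\ge(1-e^{-1})B(2)\ge(1-e^{-1})e^{-2\sqrt\mu-2\rho}B(0),$$

so $B(0)$ is bounded. A subsequence therefore converges locally uniformly. The limit satisfies (3.8) and

$$z=AB,\qquad p'=p-B,\qquad r'=r-z,\qquad B'=-\tfrac14(1-r)B. \tag{3.9}$$

In the limit, $z$ is nondecreasing and $1-4/t\le r\le1$. In particular $B>0$, and $z\to1$ as $t\to\infty$.

*The second variation.* A critical policy has $0<r<1$ and $g>0$. So $(A,y)$ may be varied in any direction $(\xi,\eta)\in C^1_c(0,\infty)^2$. The second variation of $\rho E/\theta$ is nonpositive, and in the limit this reads

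$$\int_0^\infty\big[\xi'^2+4\eta'^2-2B\xi\eta-z\eta^2\big]e^{-t}dt\ge0 .$$

Take $\xi=e^{t/2}hp$ and $\eta=e^{t/2}hr/4$, with $h\in C_c^\infty(0,\infty)$. After integration by parts, the coefficient of $h'^2$ is $U=p^2+r^2/4$, and the coefficient of $h^2$ is

$$\tfrac14p^2-pp''+\tfrac1{16}r^2-\tfrac14rr''-\tfrac12Bpr-\tfrac1{16}zr^2 .$$

By (3.9), $p''=p'+\frac14(1-r)B$ and $r''=r'-pB+\frac14(1-r)z$. The coefficient thus reduces to $-\frac34pp'-\frac3{16}rr'=-\frac38U'$. Hence

$$\int_0^\infty\Big[Uh'^2+\tfrac34\big(U-\tfrac14\big)hh'\Big]dt\ge0. \tag{3.10}$$

*Large times.* Since $B'/B\to0$, (3.8) gives $p/B\to1$. So $AA'=zp/B\to1$ and $A^2\sim2t$. Both $p^2$ and $A'/A$ are then asymptotic to $1/(2t)$. From $\frac14(1-r)=A'/A-z'/z$ we obtain

$$U-\frac14=-\frac{1+o(1)}{2t}+(1+r)\frac{z'}z .$$

The last term is nonnegative and integrable at infinity. Put $h(t)=H(t/\Lambda)$ in (3.10), multiply by $\Lambda$, and let $\Lambda\to\infty$. The result is

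$$\int_0^\infty H'(\tau)^2d\tau\ge\frac34\int_0^\infty\frac{H(\tau)^2}{\tau^2}d\tau\qquad\text{for all }H\in C_c^\infty(0,\infty).$$

This is false, because the best constant on the right side is Hardy's constant $1/4$ [9]. ∎

### 3.4. The simulated example

The horizon $T_0$ in Theorem 2.6 comes from compactness. For the parameters simulated in [6], the jump can be established directly.

**Proposition 3.9.** *Let the costs be quadratic, with $\rho=\gamma=1$ and $T=50$. There is $\theta_T\in[1/5,1]$ with the following properties. For $\theta>\theta_T$ the optimal policy is unique and has no blitz. For $\theta<\theta_T$ every optimal policy has a blitz containing $[12,20]$. At $\theta_T$ both kinds are optimal.*

**Proof.** At $\theta=1/5$, the policy $r\equiv g\equiv1$ has $E>0.29$. So every optimal policy has $Q(0)\ge E/\theta>1$. For $\theta>1$ there is no blitz, since $Q\le1/\theta$. By Proposition 2.1 there is a largest level $\theta_T\in[1/5,1]$ at which some optimal policy has a blitz.

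Let $\theta\ge1/5$, and let an optimal policy have the blitz $[t_1,t_2]$, possibly a single point. We claim that $t_1\le12$ and $t_2\ge20$.

Suppose that $t_1>12$. Since $n'(t_1)>0$, Proposition 3.4 shows that $z$ increases on $[0,t_1]$. On $[0,t_1)$ the function $r=Q$ also increases, and $1-1/t\le r<1$ by (3.2). Therefore

$$z(5)\ge\int_4^5(Q-Q')dt\ge2Q(4)-1\ge\tfrac12 .$$

Vary $y$ in the direction $\eta=e^{t/2}h$, where $h=\sin(\pi(t-5)/7)$ on $[5,12]$ and $h=0$ elsewhere. By (2.6), the second variation of $E/\theta$ is

$$\int(z\eta^2-\eta'^2)e^{-t}dt\ge\Big(\frac14-\frac{\pi^2}{49}\Big)\int h^2dt>0 .$$

This contradicts optimality.

Suppose next that $t_2<20$. Then $Q(t_2)=1$ and $Q'(t_2)\le0$, so $Z(t_2)\ge z(t_2)\ge1$. By (3.1), $g\le5(1-a)$. Hence $1-a\ge1/(1+5t)\ge1/116$ for $t\le23$. For $t_2\le t\le t_2+2$, (3.1) now gives

$$a'=(1-a)g\ge\frac{e^{-2}}{116^2}\int_0^1e^{-2s}ds>\beta:=4\cdot10^{-6}.$$

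Let $\eta(s)=y(t_2)-y(t_2+s)$. Then $\eta(0)=\eta'(0)=0$ and $\eta'=1-Q\ge0$. For $0\le s\le1$,

$$\eta''=z-Q\ge z-1\ge\log z\ge\beta s-\eta .$$

Integrating twice gives $\eta(1)\ge\beta/6-\eta(1)/2$, so $\eta(1)\ge\beta/9$. Thus $1-e^{-\eta(s)}\ge\beta/10$ for $s\ge1$.

Apply (2.8) to the tail starting at $t_2$. There $\bar f-f=x(t_2)a'(1-e^{-\eta})$, and $\bar n\le x(t_2)$. Optimality therefore requires

$$\int_0^{50-t_2}a'(t_2+s)\big(1-e^{-\eta(s)}\big)e^{-s}ds\le e^{-(50-t_2)}<e^{-30}<10^{-13}.$$

But the left side is at least $\beta^2(e^{-1}-e^{-2})/10>3\cdot10^{-13}$. This proves the claim.

The assertions for $\theta\ne\theta_T$ follow from the claim and Propositions 3.1 and 3.5. As $\theta\downarrow\theta_T$, a sequence of optimal policies converges to an optimal policy with $Q\le1$. If that policy had a blitz, the claim would give $Q\equiv1$ on $[12,20]$, contrary to Proposition 3.4. So it has none. ∎

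## 4. CONCLUSIONS

The two strategies seen in the simulations of [6] are a property of the exact optimizers. When $\rho>\rho^*$ and the horizon is long, the firm either stays away from full retention or holds it for all but a bounded time. A blitz that fills half of a sufficiently long horizon is not optimal at any cost level. The reason is that a firm with prospective customers does not end a blitz while its closing date is remote.

For a manager, this means that two nearly equal estimates of the costs can recommend entirely different plans. For computation, it means that solving the optimality system is not sufficient. At the switching level that system has at least two solutions, and near that level the values of competing solutions must be compared.

Some questions remain. For quadratic costs we have not located the boundary between continuous and discontinuous transitions in the strip $1/8\le\rho\le1/4$. Theorems 3.6 and 3.8 show that it depends on $\gamma$. Uniqueness of the switching level and sharpness of $\rho^*$ were proved for the total cost model only, and are open for the cohort model.

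## REFERENCES

[1] K.-I. Akao, T. Kamihigashi and K. Nishimura, Critical capital stock in a continuous-time growth model with a convex-concave production function. RIEB Discussion Paper DP2015-39, Kobe University (2015).

[2] T. Ben Rhouma and G. Zaccour, Optimal marketing strategies for the acquisition and retention of service subscribers. *Management Sci.* **64** (2018) 2609–2627.

[3] W.-J. Beyn, T. Pampel and W. Semmler, Dynamic optimization and Skiba sets in economic examples. *Optimal Control Appl. Methods* **22** (2001) 251–280.

[4] R.C. Blattberg and J. Deighton, Manage marketing by the customer equity test. *Harvard Business Rev.* **74** (1996) 136–144.

[5] W.D. Dechert and K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. *J. Econom. Theory* **31** (1983) 332–354.

[6] A. Ditkowski, Mathematical analysis of the optimizing acquisition and retention over time problem. *ESAIM: M2AN* **43** (2009) 119–137.

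[7] D. Grass, J.P. Caulkins, G. Feichtinger, G. Tragler and D.A. Behrens, *Optimal Control of Nonlinear Processes*. Springer, Berlin (2008).

[8] S. Gupta, D.R. Lehmann and J.A. Stuart, Valuing customers. *J. Marketing Res.* **41** (2004) 7–18.

[9] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd edn. Cambridge University Press (1952).

[10] R.F. Hartl, P.M. Kort, G. Feichtinger and F. Wirl, Multiple equilibria and thresholds due to relative investment costs. *J. Optim. Theory Appl.* **123** (2004) 49–82.

[11] J.L. Haunschmied, P.M. Kort, R.F. Hartl and G. Feichtinger, A DNS-curve in a two-state capital accumulation model: a numerical analysis. *J. Econom. Dynam. Control* **27** (2003) 701–716.

[12] G.J. King, X. Chao and I. Duenyas, Dynamic customer acquisition and retention management. *Production Oper. Management* **25** (2016) 1332–1343.

[13] M. Lucia, C.B. Muratov and M. Novaga, Linear vs. nonlinear selection for the propagation speed of the solutions of scalar reaction-diffusion equations invading an unstable equilibrium. *Comm. Pure Appl. Math.* **57** (2004) 616–636.

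[14] P. Michel, On the transversality condition in infinite horizon optimal problems. *Econometrica* **50** (1982) 975–985.

[15] A. Ovchinnikov, B. Boulu-Reshef and P.E. Pfeifer, Balancing acquisition and retention spending for firms with limited capacity. *Management Sci.* **60** (2014) 2002–2019.

[16] W. Reinartz, J.S. Thomas and V. Kumar, Balancing acquisition and retention resources to maximize customer profitability. *J. Marketing* **69** (2005) 63–79.

[17] S.P. Sethi, Nearest feasible paths in optimal control problems: theory, examples, and counterexamples. *J. Optim. Theory Appl.* **23** (1977) 563–579.

[18] A.K. Skiba, Optimal growth with a convex-concave production function. *Econometrica* **46** (1978) 527–539.

[19] D.M. Topkis, Minimizing a submodular function on a lattice. *Oper. Res.* **26** (1978) 305–321.

[20] F.O.O. Wagener, Skiba points and heteroclinic bifurcations, with applications to the shallow lake system. *J. Econom. Dynam. Control* **27** (2003) 1533–1561.
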